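\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\newcommand{\out}{\mathrm{out}}

\title{A Short Proof of Reverse Differentiation\\ via Predictive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artificial neural networks are trained with backpropagation (BP), whereas predictive coding (PC) models learning in the brain as the local minimization of an energy. Salvatori et al.\ showed that a variant of PC, zero-divergence inference learning (Z-IL), makes exactly the parameter update of BP on every levelled computational graph. Their proof follows the prediction errors through time, and has four stages. We prove the same theorem by one induction, whose step is the differentiation of a single formula. Cut at the level that the error has reached, the energy is the sum of a constant, a term whose gradient is one step of BP, and a term that is at its minimum. The proof uses no auxiliary lemma, no equation for the evolution of the errors, and no separate argument for the parameters.
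\end{abstract}

\section{Introduction}

Deep learning rests on \emph{backpropagation} (\emph{BP}) \citep{rumelhart}, which computes the gradient of a loss in one ordered sweep over a computational graph. How a brain could organize such a sweep is unclear. In \emph{predictive coding} (\emph{PC}) \citep{rao}, all neurons instead descend a common energy at the same time, each using only signals from its neighbours. The resulting algorithm, \emph{inference learning} (\emph{IL}), approximates BP under suitable conditions \citep{whittington,millidge22}. With the right initialization, step size, and timing of the weight updates, the approximation becomes an identity. This variant, \emph{zero-divergence inference learning} (\emph{Z-IL}), was introduced for multilayer perceptrons by \citet{song}. The main theorem of \citet{salvatori} extends the identity to all levelled computational graphs, and so, after the insertion of identity vertices, to all architectures.

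The difficulty in that theorem is that all value nodes are updated at every step. The network therefore leaves the forward pass, which is where BP evaluates its derivatives. The original proof deals with this by studying the prediction errors. It shows that they are zero until the output signal arrives, derives a difference equation for them, matches them with the errors of BP by induction, and finally compares the parameter updates. Shorter calculations are known for chains of layers, but those that we are aware of either change the dynamics or argue the first stage informally (see Section~\ref{sec:related}).

In this work, we study the energy instead of the errors. Our contributions are the following.
\begin{itemize}
\item We give a complete proof of the theorem, for arbitrary levelled graphs and differentiable elementary functions, from one splitting of the energy. The same gradient shows that the next level moves as BP prescribes, and that no deeper level moves at all.
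\item We treat parameters and value nodes as coordinates of one state. The theorem is then the induction hypothesis itself, read at a leaf.
\item We make the timing of the parameter updates explicit, and show on a graph with three vertices that it is forced.
\end{itemize}
The theorem is stated in Section~\ref{sec:zil}, and the whole proof is Appendix~\ref{app:proof}.

\section{Computational Graphs}

A \emph{computational graph} is a directed acyclic graph with vertices $v_1,\dots,v_N$, all reachable from the output vertex $v_{\out}=v_N$. Edges point from a vertex to its arguments, called its children. We write $C(i)$ and $P(i)$ for the index sets of the children and the parents of $v_i$. The vertices without children are the \emph{leaves} $v_1,\dots,v_n$, where $n<N$, and they hold the parameters.

Every other vertex $v_j$, the output included, is \emph{internal}, and carries a differentiable \emph{elementary function} $g_j$. We regard $g_j$ as a function of $\bar x\in\mathbb R^N$ that depends only on the coordinates in $C(j)$, and write $\partial_i$ for $\partial/\partial x_i$. Data that are not trained can be absorbed into the functions $g_j$.

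\subsection{BP on Computational Graphs}

The \emph{forward pass} of a parameter vector $\bar z\in\mathbb R^n$ is the vector $\bar\mu\in\mathbb R^N$ defined recursively by
\begin{equation}\label{eq:forward}
\mu_i=z_i\quad(i\le n),\qquad \mu_j=g_j(\bar\mu)\quad(j>n).
\end{equation}
The graph computes the function $\mathcal G(\bar z)=\mu_{\out}$. For a label $y$, the loss is $E=\frac12(\mathcal G(\bar z)-y)^2$, and the reverse pass computes
\begin{equation}\label{eq:bp}
\delta_{\out}=\mu_{\out}-y,\qquad
\delta_i=\sum_{j\in P(i)}\delta_j\,\partial_i g_j(\bar\mu)\quad(i<N).
\end{equation}

\noindent\textbf{Update of the leaf nodes:} With learning rate $\alpha$, BP sets $\Delta z_i=-\alpha\,\delta_i$ for $i\le n$. By the chain rule, this is $-\alpha\,\partial E/\partial z_i$.

\subsection{IL on Computational Graphs}

A \emph{state} is a vector $\bar x\in\mathbb R^N$. Its internal coordinates are the \emph{value nodes}, and its leaf coordinates are the current parameters. Its energy is half the sum of the squared prediction errors:
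\begin{equation}\label{eq:energy}
F(\bar x)=\frac12\sum_{j>n}\bigl(g_j(\bar x)-x_j\bigr)^2 .
\end{equation}
The output coordinate is clamped to $y$. We write $\bar x_t=(x_{1,t},\dots,x_{N,t})$ for the state after $t$ steps. Inference is gradient descent on $F$ in the other value nodes, with integration step $\gamma$.

\smallskip
\noindent\textbf{Update of the leaf nodes:} Learning is gradient descent on the same energy in the leaves, with rate $\alpha$. One rule therefore covers both. To \emph{update} $v_i$ at step $t$ is to set
\begin{equation}\label{eq:update}
x_{i,t}=x_{i,t-1}-\eta_i\,\partial_iF(\bar x_{t-1}),
\qquad\text{where}\quad
\eta_i=\begin{cases}\alpha&\text{if } i\le n,\\ \gamma&\text{if } i>n.\end{cases}
\end{equation}
A vertex that is not updated keeps its value.

\section{The Problem of Timing}\label{sec:timing}

A small example shows when a leaf has to be updated. Take the path $v_3\to v_2\to v_1$, with $g_3(\bar x)=2x_2$, $g_2(\bar x)=x_1$, parameter $z_1=1$, and label $y=0$.

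\smallskip
\noindent\textbf{BP:} The loss is $E=2z_1^2$, so $\Delta z_1=-4\alpha$.

\smallskip
\noindent\textbf{IL:} The energy is $F=2x_2^2+\frac12(x_1-x_2)^2$. Start from the forward values $x_1=x_2=1$, and let $\gamma=1$. While the leaf is fixed, each step replaces $x_2$ by $1-4x_2$. After $s$ steps, we have
\[
\partial_1F=1-x_{2,s}=\tfrac45\bigl(1-(-4)^s\bigr),
\]
which takes the values $0,4,-12,52,\dots$, and agrees with BP only for $s=1$. So this leaf, which is at distance two from the output, must be updated in the second step, from the state left by the first.

\section{Levelled Computational Graphs}

A computational graph is \emph{levelled} if, for each vertex $v_i$, all directed paths from $v_{\out}$ to $v_i$ have the same length $d_i$. Its \emph{levels} are the sets $S_k=\{v_i: d_i=k\}$ for $0\le k\le K=\max_i d_i$. Thus $S_0=\{v_{\out}\}$, and every edge goes from a level $S_k$ to $S_{k+1}$. Leaves may occur in any level other than $S_0$, and may have several parents.

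As \citet{salvatori} observed, identity vertices make any graph levelled. For completeness, we give a construction, which is the layering with dummy vertices familiar from graph drawing \citep{sugiyama}. Let $h_i$ be the length of a longest path from $v_{\out}$ to $v_i$. Every edge $v_j\to v_i$ has $h_i-h_j\ge1$. Subdivide it into $h_i-h_j$ edges, and give each new vertex the identity function. By telescoping, every path from the output to $v_i$ now has length $h_i$, and every path to the $r$-th new vertex of this edge has length $h_j+r$. The forward values of the old vertices are unchanged. This proves:

\begin{theorem}[\citealp{salvatori}, Theorem~3]\label{thm:level}
Every computational graph can be made levelled by inserting identity vertices, without changing the function that it computes.
\end{theorem}

\section{Z-IL for Levelled Computational Graphs}\label{sec:zil}

Z-IL is IL with a particular initial state and a particular schedule for the leaves (Algorithm~\ref{alg:zil}). We denote its initial parameters by $\bar\zeta$, and their total change by $\Delta\bar\zeta$.

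\smallskip
\noindent\textbf{Forward pass:} The initial state is the forward pass of $\bar\zeta$, with the output coordinate replaced by the label.

\smallskip
\noindent\textbf{Update of the leaf nodes:} A leaf in $S_t$ is updated once, at step $t$. All unclamped value nodes are updated at every step.

\begin{algorithm}[ht]
\caption{Z-IL on a levelled computational graph}\label{alg:zil}
\begin{algorithmic}[1]
\REQUIRE parameters $\bar\zeta$ with forward pass $\bar\mu$, and a label $y$
\STATE Set $x_{\out,0}=y$, and $x_{i,0}=\mu_i$ for all other vertices
\FOR{$t=1$ to $K$}
\STATE Update simultaneously, by Eq.~\eqref{eq:update}, all internal vertices except $v_{\out}$, and all leaves in $S_t$
\ENDFOR
\STATE Return $\Delta\zeta_i=x_{i,K}-\zeta_i$ for $i\le n$
\end{algorithmic}
\end{algorithm}

This is Algorithm~3 of \citet{salvatori}, with two conventions made explicit. First, we take signs and rates from their definitions of the updates as gradient steps (their Eqs.~(3), (7), and~(8)), from which some of their expanded formulas deviate. Second, we read their update of a leaf of $S_t$ at time $t$ as part of the $t$-th step, so that it is computed from $\bar x_{t-1}$. Their Eq.~(16) labels the errors in this update by $t$, but their proof needs the errors of the parents at time $t-1$, and their rule for layered networks likewise updates the weights of layer $l+1$ from the state at time $l$. By Section~\ref{sec:timing}, the theorem would be false with any other offset.

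\begin{theorem}[\citealp{salvatori}, Theorem~4]\label{thm:main}
Let $\mathcal G\colon\mathbb R^n\to\mathbb R$ be computed by a levelled computational graph. Run BP from $\bar z$, and Z-IL with $\gamma=1$ from $\bar\zeta=\bar z$, with the same label and learning rate. Then $\Delta\zeta_i=\Delta z_i$ for every $i\le n$.
\end{theorem}

The update of BP depends only on the function $\mathcal G$, and not on the graph that represents it. So, by Theorem~\ref{thm:level}, Z-IL reproduces BP for every computational graph, once identity vertices are inserted.

The proof, in Appendix~\ref{app:proof}, shows that every vertex below the output behaves in the same way: \emph{it rests at $\mu_i$ until step $d_i$, and that step takes it to $\mu_i-\eta_i\delta_i$.} Clamping the output is the first instance of this move, since $y=\mu_{\out}-\delta_{\out}$. What a value node does after step $d_i$ is irrelevant, because from then on it appears only in terms of the energy that are constant in the coordinates still at rest.

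\section{Comparison with the Original Proof}

Table~\ref{tb:compare} lists the four stages of the original proof. Two of them disappear because we describe the state instead of the errors. An error is the difference of two moving quantities, so it needs an evolution equation of its own, whereas the evolution of the state is the definition of the algorithm. Moreover, leaves carry no prediction error, so a statement about errors must still be converted into one about parameters, whereas a statement about the state already includes them. The splitting of the energy does the work of the other two stages in one differentiation.

\begin{table}[ht]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Stage in \citet{salvatori} & In the present proof\\
\midrule
Lemma: nothing changes before the signal arrives & Second case of Eq.~\eqref{eq:gradient}\\
Lemma: recursion in time for the errors & Not needed\\
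Claim 1: the errors equal those of BP & First case of Eq.~\eqref{eq:gradient}\\
Claim 2: passage from errors to parameter updates & Not needed\\
\bottomrule
\end{tabular}
\caption{The stages of the original proof, and what becomes of them.}\label{tb:compare}
\end{table}

\section{Related Work}\label{sec:related}

Z-IL, and the picture of an error that advances one layer per step, are due to \citet{song}. The levelled graphs and both theorems above are due to \citet{salvatori}, and only the proof of Theorem~\ref{thm:main} is our contribution. The delay of the error in layered networks has since been analyzed by \citet{zahid}, and, together with its decay for small integration steps, by \citet{casnici} and \citet{mohammadi}.

The link between early inference and BP appears in \citet{bengio}. The closest argument to ours is that of \citet{millidge23}. They split the energy into the supervised loss and an internal energy, whose gradient vanishes at the free equilibrium. For a chain of layers, they note informally that the layers are perturbed one after another, compute the error of a layer after its first move, and recognize the recursion of BP. We borrow their observation that a part of the energy at its minimum exerts no force. They make the split once, at the output. We make it anew at every level, which also proves the order in which the vertices move, on any levelled graph.

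Short exactness results are also known for other dynamics. \citet[Proposition~1]{frerix} show that, on a chain of layers, BP is a sequential sweep of gradient steps on a quadratic penalty energy, started from the forward pass. Their sweep displaces each activation along its negative gradient, as in our Eq.~\eqref{eq:claim}, and the use of such displaced activations as targets goes back to \citet{lecun}. In a sweep, however, the deeper layers rest by design. \citet[Theorem~1]{rosenbaum} proves exactness for chains with unit step size under the fixed prediction assumption, which holds the predictions and their derivatives at their forward values. Z-IL builds in neither property, and our proof uses neither result.

\section{Summary and Outlook}

The equivalence of Z-IL and BP follows from cutting the energy at one level. Each hypothesis has a visible role. The level structure separates the three parts of the energy, the forward initialization puts the deepest part at its minimum, and $\gamma=1$ makes the residuals of the middle part equal to the errors of BP. The argument uses only first derivatives at the forward pass, so it may also be useful for energies that are not sums of squares.

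\appendix

\section{Proof of the Main Theorem}\label{app:proof}

\begin{restated}
Let $\mathcal G\colon\mathbb R^n\to\mathbb R$ be computed by a levelled computational graph. Run BP from $\bar z$, and Z-IL with $\gamma=1$ from $\bar\zeta=\bar z$, with the same label and learning rate. Then $\Delta\zeta_i=\Delta z_i$ for every $i\le n$.
\end{restated}

\begin{proof}
Both algorithms have the same forward pass $\bar\mu$. A leaf $v_i$ starts at $\mu_i$, has $\eta_i=\alpha$, and changes only at step $d_i$. So the following claim gives $\Delta\zeta_i=-\alpha\delta_i=\Delta z_i$.

\medskip
\noindent\textbf{Claim:} For $0\le t\le K$, we have
\begin{equation}\label{eq:claim}
x_{i,t}=\begin{cases}\mu_i-\eta_i\delta_i&\text{if } d_i=t,\\ \mu_i&\text{if } d_i>t.\end{cases}
\end{equation}

For $t=0$, this is the initialization, as $y=\mu_{\out}-\delta_{\out}$ and $\eta_j=1$ at internal vertices. Assume the claim for some $t<K$. Fix the coordinates with $d_i\le t$ at their values in $\bar x_t$, and view $F$ as a function of the others. With $j$ ranging over internal vertices,
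\begin{equation}\label{eq:split}
F=\frac12\sum_{d_j<t}(g_j-x_j)^2
 \;+\;\frac12\sum_{d_j=t}(g_j-\mu_j+\delta_j)^2
 \;+\;\frac12\sum_{d_j>t}(g_j-x_j)^2 .
\end{equation}
Each $g_j$ depends only on level $d_j+1$, so the first sum is constant. In the other two sums, by Eq.~\eqref{eq:claim}, each $g_j$ has the same arguments at $\bar x_t$ as at $\bar\mu$, and hence the value $\mu_j$. All squares in the third sum therefore vanish at $\bar x_t$, and so does its gradient. Only the second sum is left, and for $d_i>t$ it gives
\begin{equation}\label{eq:gradient}
\partial_iF(\bar x_t)=\sum_{d_j=t}\delta_j\,\partial_ig_j(\bar\mu)
=\begin{cases}\delta_i&\text{if } d_i=t+1,\\ 0&\text{if } d_i>t+1.\end{cases}
\end{equation}
Here we used Eq.~\eqref{eq:bp}, and that $S_t$ contains all parents of $v_i$ in the first case and none in the second. Step $t+1$ updates every vertex of $S_{t+1}$. By Eq.~\eqref{eq:update}, it takes these vertices from $\mu_i$ to $\mu_i-\eta_i\delta_i$, and leaves all deeper ones at $\mu_i$. This is the claim for $t+1$.
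\end{proof}

\end{document}
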